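# On the Key Inequality for Nonconvex SVGD with PAGE

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1N\sum_{i=1}^N f_i,\qquad \pi\propto e^{-F},\qquad f_I=\frac1{\#I}\sum_{i\in I}f_i,$$

$$k_x=k(x,\cdot),\qquad h_f(\mu)=\int\big(k_x\nabla f(x)-\nabla_xk_x\big)\,\mu(dx).$$

Here $\pi$ is a probability density on $\mathbb R^d$, the kernel $k$ has reproducing kernel Hilbert space $H_0$, and $H=H_0^d$. Both norms are written $\|\cdot\|$. The SVGD field $h_f(\mu)\in H$ of [2] is the integrated-by-parts form of what Sun [1] writes as $S_\mu\nabla\log(\mu/\sigma)$, with $\sigma\propto e^{-f}$. Let $\mathcal F$ be the finite set consisting of $F$ and the batch averages $f_I$ that the method may use. We assume throughout:

- **(A1)** Every $f\in\mathcal F$ has an $L$-Lipschitz gradient, and the random batch satisfies $\mathbf Ef_I=F$.
- **(A2)** The kernel is $C^2$, with $k(x,x)\le B^2$ and $\operatorname{tr}\nabla^2_{1,2}k(x,x)\le B^2$.
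- **(A3)** $KL(\mu_0|\pi)<\infty$, and $\int|\nabla f|\,d\mu_0<\infty$ for $f\in\mathcal F$.

For a $C^2$ kernel, $x\mapsto k_x$ is $C^1$ into $H_0$ and $\|\nabla_xk_x\|^2=\operatorname{tr}\nabla^2_{1,2}k(x,x)$ [3, Lemma 4.34]. The reproducing property and the Cauchy–Schwarz inequality then give, for $g\in H$,

$$\|k_x\|\le B,\qquad \|k_x-k_y\|\le B|x-y|,\qquad |g(x)|\le B\|g\|,\qquad \|Jg(x)\|_{HS}\le B\|g\|, \tag{1}$$

$$\langle h_f(\mu),g\rangle=\int(\nabla f\cdot g-\operatorname{div}g)\,d\mu,\qquad \|h_f(\mu)\|\le B\Big(1+\int|\nabla f|\,d\mu\Big). \tag{2}$$

Under (A1)–(A3) we give a short proof of the main theorem of [1], its Theorem 1. The proof in [1] estimates the increments of $h_F$ and $h_{f_I}$ separately. It splits each into three terms and expands double integrals using four derivatives of $k$. The related stability bound of Shi and Mackey [4] also treats the whole field and assumes fourth derivatives. But only the difference $h_{f_I}-h_F$ enters the error of the method, and in that difference the term $\nabla_xk_x$ cancels. The whole calculation is thereby replaced by the triangle inequality (7).

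Our stepsize at time $n$ can be taken to depend only on the gradient integrals used in [1], through a formula that varies with $n$. Theorem 3 shows that in general no continuous formula independent of $n$ works. It also shows that the constant-stepsize statement [1, Theorem 2] needs a correction, which our Theorem 2 supplies under an exponential moment assumption. Neither result is used to prove Theorem 1.

## 2 PAGE

Fix $p\in(0,1]$ and $g_0=h_f(\mu_0)$ for some $f\in\mathcal F$. The method of [1] drives SVGD with the PAGE estimator of [5] (see [6] for earlier variance-reduced forms of SVGD):

$$\mu_{n+1}=(\mathrm{id}-\gamma_ng_n)_\#\mu_n,\qquad g_{n+1}=\begin{cases}h_F(\mu_{n+1})&\text{with probability }p,\\ g_n+h_{f_I}(\mu_{n+1})-h_{f_I}(\mu_n)&\text{with probability }1-p.\end{cases}$$

The coin and the batch are independent of each other and of the past, and $\gamma_n>0$ is determined by the past. We call the first branch a refresh. Let $\tau_n\le n$ be the number of steps since the last refresh, counting time $0$ as one. Put

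$$h_n=h_F(\mu_n),\qquad e_n=g_n-h_n,\qquad M_n=\max_{f\in\mathcal F}\int|\nabla f|\,d\mu_n .$$

Thus $M_n$ is the largest of the integrals $\int|\nabla\log\pi|\,d\mu_n$ and $\int|\nabla\log\sigma_I|\,d\mu_n$ of [1]. It is finite, since each step moves points by a bounded amount. We write $\mathbf E_n$ for expectation given the history up to $(\mu_n,g_n)$. There are finitely many such histories, and each determines $\mu_{n+1}$.

The cancellation that we use is

$$h_{f_I}(\mu)-h_F(\mu)=\int k_x\,u_I(x)\,\mu(dx),\qquad u_I=\nabla f_I-\nabla F. \tag{3}$$

## 3 Main Proof

Fix $n$, and write $\gamma=\gamma_n$, $\phi=\mathrm{id}-\gamma g_n$ and $s=\gamma B\|g_n\|$. By (1), both $|\phi(x)-x|$ and the Hilbert–Schmidt norm of $Q(x)=\gamma Jg_n(x)$ are at most $s$.

Suppose that $s\le\frac12$ and $KL(\mu_n|\pi)<\infty$. We bound the new divergence by the standard argument of [7]; see also [8] and [9, Proposition 3.1]. Since $\gamma g_n$ is a $C^1$ contraction, $\phi$ is a diffeomorphism, and a change of variables gives

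$$KL(\mu_{n+1}|\pi)-KL(\mu_n|\pi)=\int\big(F\circ\phi-F-\log\det(\mathrm{Id}-Q)\big)\,d\mu_n .$$

By (A1), and because $|\operatorname{tr}Q^j|\le s^j$ for $j\ge2$,

$$F\circ\phi-F\le-\gamma\nabla F\cdot g_n+\frac L2s^2,\qquad -\log\det(\mathrm{Id}-Q)=\sum_{j\ge1}\frac{\operatorname{tr}Q^j}j\le\gamma\operatorname{div}g_n+s^2 .$$

By (2), the linear terms integrate to $-\gamma\langle h_n,g_n\rangle$. Since $2\langle h_n,g_n\rangle=\|h_n\|^2+\|g_n\|^2-\|e_n\|^2$, we obtain

$$KL(\mu_{n+1}|\pi)\le KL(\mu_n|\pi)-\frac\gamma2\|h_n\|^2-\frac\gamma2\|g_n\|^2+\frac\gamma2\|e_n\|^2+\frac{L+2}2s^2. \tag{4}$$

Next consider the error. After a refresh, $e_{n+1}=0$. Otherwise (3) gives $e_{n+1}=e_n+\Delta_I$, where

$$\Delta_I=\int\big(k_{\phi(x)}u_I(\phi(x))-k_xu_I(x)\big)\,\mu_n(dx).$$

Since $\mathbf Eu_I=0$, we have $\mathbf E_n\Delta_I=0$. Hence

$$\mathbf E_n\|e_{n+1}\|^2=(1-p)\big(\|e_n\|^2+\mathbf E_n\|\Delta_I\|^2\big). \tag{5}$$

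## 4 Key Inequality

Define

$$\Phi_n=KL(\mu_n|\pi)+\frac\gamma{2p}\|e_n\|^2,\qquad \bar\gamma(M)=\frac1{B^2\Big(L+2+2(L+M)\sqrt{\frac{1-p}p}\Big)} .$$

As in [1], when $\Phi_n$ and $\Phi_{n+1}$ are compared, both are formed with $\gamma=\gamma_n$.

**Theorem 1** *Assume (A1)–(A3).*

*(i) If $\gamma=\gamma_n$ satisfies $\gamma\le\bar\gamma(M_n)$ and $\gamma B\|g_n\|\le\frac12$, then*

$$\mathbf E_n\Phi_{n+1}\le\Phi_n-\frac\gamma2\|h_n\|^2. \tag{6}$$

*(ii) Both conditions hold at every step if, for all $n$,*

$$\gamma_n\le\Gamma_{\tau_n}(M_n),\qquad\text{where}\quad \Gamma_\tau(M)=\min\Big\{\bar\gamma(M),\ \frac1{2B^2(2\tau+1)(1+M+L\tau)}\Big\}.$$

*In particular, the stepsizes $\gamma_n=\Gamma_n(M_n)$, which depend only on $n$ and the gradient integrals against $\mu_n$, give*

$$\mathbf E\Phi_{n+1}\le\mathbf E\Phi_n-\mathbf E\Big[\frac\gamma2\|h_n\|^2\Big]\qquad\text{for all }n.$$

**Proof 1** (i) We may assume $\Phi_n<\infty$. The integrand of $\Delta_I$ equals

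$$k_{\phi(x)}\big(u_I(\phi(x))-u_I(x)\big)+\big(k_{\phi(x)}-k_x\big)u_I(x).$$

The field $u_I$ is $2L$-Lipschitz and $\int|u_I|\,d\mu_n\le2M_n$, so (1) gives

$$\|\Delta_I\|\le2B(L+M_n)\,s. \tag{7}$$

Insert (7) in (5). As in [5], multiply by $\gamma/(2p)$ and add (4). The result is

$$\mathbf E_n\Phi_{n+1}\le\Phi_n-\frac\gamma2\|h_n\|^2-\frac\gamma2(1-\alpha-\beta^2)\|g_n\|^2,$$

where $\alpha=\gamma B^2(L+2)$ and $\beta=2\gamma B^2(L+M_n)\sqrt{(1-p)/p}$. The condition $\gamma\le\bar\gamma(M_n)$ says that $\alpha+\beta\le1$. Hence $\alpha+\beta^2\le1$, which proves (6).

(ii) We prove $\gamma_nB\|g_n\|\le\frac12$ by induction. If it holds at all times $j<n$, each of those steps moves points by at most $\frac12$, so $M_j\le M_n+L(n-j)$. Unrolled to the last refresh, $g_n$ is a signed sum of $2\tau_n+1$ fields $h_f(\mu_j)$, with $f\in\mathcal F$ and $n-\tau_n\le j\le n$. By (2),

$$\|g_n\|\le(2\tau_n+1)\,B\,(1+M_n+L\tau_n),$$

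which closes the induction. The last assertion follows from $\Gamma_n\le\Gamma_{\tau_n}$ by taking expectations in (6). ∎

This completes the proof of the main theorem. In Euclidean optimization, measuring the error through the increments of $\nabla f_i-\nabla F$ is the idea of Hessian variance [10], applied to PAGE in [11]. Here its effect is to remove the repulsion term, and with it all higher derivatives of $k$.

The requirement $\alpha+\beta^2\le1$ has the same form as the stepsize condition in [1]. The other condition in (i) keeps $\phi$ invertible. It is not stated in [1], although the Taylor inequality used there needs such a condition. The choice $\Gamma_n(M_n)$ settles existence but is $O(n^{-2})$. The larger steps allowed by (i), or by $\Gamma_{\tau_n}(M_n)$, have no imposed decay in $n$.

We now turn to constant stepsizes. Assume that $Z=\int e^{a|x|}\,d\pi<\infty$ for some $a>0$, which is weaker than the Gaussian moment assumed in [1].

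**Lemma 1** *If $Z<\infty$ and $KL(\mu_n|\pi)\le A$, then*

$$M_n\le M(A):=\max_{f\in\mathcal F}|\nabla f(0)|+\frac La(A+\log Z).$$

**Proof 2** We use the Donsker–Varadhan argument. For $\nu\propto e^{a\min(|x|,R)}\pi$, the inequality $KL(\mu_n|\nu)\ge0$ gives $a\int\min(|x|,R)\,d\mu_n\le A+\log Z$. Let $R\to\infty$ and use $|\nabla f(x)|\le|\nabla f(0)|+L|x|$. ∎

**Theorem 2** *Assume (A1)–(A3) and $Z<\infty$. Fix $A>0$, and use a constant stepsize $\gamma$ small enough that*

$$\gamma\le\bar\gamma(M(A)),\qquad \gamma B^2(1+M(A))+B\sqrt{2p\gamma A}\le\tfrac12 .$$

*Let $T=\inf\{n:\Phi_n>A\}$. Then (6) holds on $\{n<T\}$, and*

$$A\,\mathbf P(T<\infty)+\frac\gamma2\,\mathbf E\sum_{n<T}\|h_n\|^2\le\Phi_0 .$$

*Thus (6) holds for all $n$ with probability at least $1-\Phi_0/A$. If $p=1$ and $\Phi_0\le A$, then $T=\infty$.*

**Proof 3** If $\Phi_n\le A$, then $M_n\le M(A)$ and $\gamma\|e_n\|\le\sqrt{2p\gamma A}$. Also $\|h_n\|\le B(1+M(A))$ by (2). So both conditions of Theorem 1(i) hold. Multiply (6) by $\mathbf 1_{\{n<T\}}$, take expectations and sum over $n<m$:

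$$\mathbf E\Phi_{m\wedge T}+\frac\gamma2\,\mathbf E\sum_{n<m\wedge T}\|h_n\|^2\le\Phi_0 .$$

As in Ville's maximal inequality, use $\Phi_{m\wedge T}\ge A\mathbf 1_{\{T\le m\}}$ and let $m\to\infty$. For $p=1$ the method is deterministic, and (6) keeps $\Phi_n\le A$ by induction. ∎

The case $p=1$ is ordinary SVGD, treated in [9] under the $T_1$ inequality and in [12] without a tail assumption. For $p<1$, the last result explains why Theorem 1 involves $n$ and why Theorem 2 involves $T$.

**Theorem 3** *Let $0<p<1$, $d=1$ and $N=3$, with uniform batches of size one and $g_0=h_F(\mu_0)$. Consider either of the following classes of stepsize rules:*

*(a) constant stepsizes;*

*(b) $\gamma_n=\Gamma\big((\int|f'|\,d\mu_n)_{f\in\mathcal F}\big)$, with $\Gamma:[0,\infty)^4\to(0,\infty)$ continuous and independent of $n$.*

*For each class there are $f_i$ and $k$ satisfying (A1)–(A2), and a constant $A$, with the following property. For every rule in the class, some smooth $\mu_0$ satisfying (A3) and $\Phi_0\le A$ gives $\mathbf E\Phi_n<\infty=\mathbf E\Phi_{n+1}$ for some $n$. All derivatives of $k$ are bounded, and in case (a) $\pi$ has Gaussian tails.*

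**Proof 4** Choose smooth functions $\psi,\chi$ with $\psi(x)=x$ and $\chi=0$ on $[-1,1]$, and with $\psi=-1$ and $\chi=1$ for $|x|\ge2$. Let $F$ be smooth and even, zero on $[-1,1]$, and equal to $(x-5)^2/2$ on $[2,6]$, with $0\le F''\le1$ on $[6,\infty)$. In case (a), continue $F$ by the same quadratic. In case (b), take $F''=0$ on $[7,\infty)$. With three equally spaced angles $\theta_i$ on the circle, put

$$k(x,y)=\psi(x)\psi(y),\qquad f_i(x)=F(x)+20\chi(x)\cos(x+\theta_i).$$

Let $\rho$ be a smooth even probability density supported in $[-1,1]$, and let $\rho_m$ be its translate by $m\ge3$. If $\mu=\frac12\nu+\frac12\rho_m$ with $\nu$ a probability measure on $[-1,1]$, then for $f\in\mathcal F$,

$$h_f(\mu)=\eta_f(m)\,\psi,\qquad \eta_f(m)=-\frac12-\frac12\int f'\,d\rho_m .$$

For $0\le t\le1$, the map $\mathrm{id}-t\psi$ scales $\nu$ by $1-t$ and replaces $m$ by $m+t$. At $t=1$ it creates an atom.

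We have $\eta_F'\ge-\frac12$ and $\eta_{f_i}(m)=\eta_F(m)+10\kappa\sin(m+\theta_i)$, where $\kappa=\int\cos x\,\rho(dx)\ge\frac12$. One of the three numbers $\cos(m+t/2+\theta_i)$ is at least $\frac12$. Hence, for $0\le t\le1$,

$$D(m,t):=\max_i\big(\eta_{f_i}(m+t)-\eta_{f_i}(m)\big)\ge-\frac t2+5\sin\frac t2\ge t .$$

On these measures the stepsize is a continuous function $\gamma(m)$ with positive infimum. In case (b) this holds because every $f'$ is bounded and vanishes on $[-1,1]$.

Start from $\mu_0=\frac12\rho+\frac12\rho_{m_0}$ with $m_0\in[3,4]$. The divergences $KL(\mu_0|\pi)$ have a common finite bound $A$. Set $c_0=\eta_F(m_0)=(4-m_0)/2$ and

$$t_j=\min\{1,\gamma(m_j)c_j\},\qquad m_{j+1}=m_j+t_j,\qquad c_{j+1}=c_j+D(m_j,t_j).$$

These quantities are continuous in $m_0$. For $m_0=4$ every $c_j$ is zero. For $m_0=3$ the bound $D(m,t)\ge t$ gives $c_j\to\infty$. By the intermediate value theorem there are $r$ and $m_0$ with $\max_{j\le r}\gamma(m_j)c_j=1$.

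For this $m_0$ the truncation in $t_j$ changes nothing up to time $r$. With positive probability, the first $r$ updates of the estimator contain no refresh and always pick a maximizing index in $D$. On that event $g_j=c_j\psi$ for $j\le r$. Some $t_j$ equals $1$, so $\mu_{j+1}$ has an atom and $KL(\mu_{j+1}|\pi)=\infty$. The first $n$ with $\mathbf E\,KL(\mu_{n+1}|\pi)=\infty$ has the stated property. ∎
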